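# Distributed Parameter Estimation with Short Messages in Arbitrary Time-varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider anonymous sensors that estimate a $d$-dimensional parameter from noisy linear measurements and exchange real-valued messages over a time-varying digraph. Neither balance nor connectivity is assumed. For deterministic regressors and digraphs and independent Gaussian noises, we determine exactly when all sensors can estimate the parameter consistently. The condition is that, in every source component of the graph of edges that occur infinitely often, the smallest eigenvalue of the pooled information matrix diverges. A single algorithm with messages of $7d+4$ numbers converges almost surely and in mean square whenever this holds. Its core is a combine-then-adapt diffusion algorithm in which each sensor broadcasts its estimate and one extra scalar. This core suffices by itself when the recurring edges form a strongly connected graph. With a different local tuning, both algorithms allow feedback regressors and sub-Gaussian noises, under an excitation condition implied by that of Lai and Wei. If moreover the network is uniformly jointly connected and the regressors have bounded average power, the squared error is of the order of the centralized Lai–Wei bound at a slightly earlier time.

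## 1. Introduction

For a single linear regression, the excitation needed for estimation is well understood. With deterministic regressors and Gaussian noises, least squares is consistent exactly when the smallest eigenvalue $\lambda_{\min}$ of the information matrix diverges (see Lai, Robbins and Wei, 1978). With regressors generated by feedback, its squared error is $O(\log\lambda_{\max}/\lambda_{\min})$, and it can fail when this ratio does not vanish (Lai and Wei, 1982).

In a sensor network, the information is spread over the sensors and has to travel through the links. Diffusion algorithms alternate a *combination* step, which averages neighboring estimates, with an *adaptation* step, which uses local data (Lopes and Sayed, 2008). Xie, Zhang and Guo (2021) reached a condition of Lai–Wei type on fixed undirected graphs by transmitting $d\times d$ matrices. Gan et al. (2026) extended this approach to balanced, uniformly jointly connected digraphs. Gan and Liu (2022) used messages of size $O(d)$ on fixed undirected graphs, but the condition number of the information matrix may then grow only like the cube root of a logarithm.

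Our starting point is the work of Yan and Ishii (2023). They combine diffusion with dynamic regressor extension and mixing (DREM; Aranovskiy et al., 2017), transmit only estimates, and prove mean-square convergence on time-varying digraphs. They require doubly stochastic weights and strong connectivity over windows of fixed length. They also require that, in every window, some single sensor see $d$ consecutive regressors that are uniformly linearly independent. This raises two questions. Which conditions on topology and excitation are really needed? Can anonymous sensors with short messages succeed under those conditions alone?

Yan and Ishii analyze their algorithm by separating the decrease of the squared error due to combination from that due to adaptation. We observe that, when adaptation is a projection, a sensor can compute a lower bound on both decreases without knowing the parameter. We let it accumulate them in one scalar, called its *credit*, and choose the combination weights that maximize this scalar. The main contributions are as follows.

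(1) We give a diffusion algorithm with messages of $d+1$ numbers. It needs no stepsizes, identifiers, out-degrees or noise variances. It converges almost surely and in mean square if the edges occurring infinitely often form a strongly connected graph and the sensors are jointly informative in the sense of Definition 2 (Theorem 1). The gaps between communications may be arbitrary, and the regressors may be unbounded or generated by feedback.

(2) For the feedback tuning, and when information crosses the network in $D$ steps, we bound the error of the last iterate (Theorem 2). Once the local confidence sets contain the parameter, the transient halves every $O(D^2\kappa)$ steps, where $\kappa$ is a condition number. Averaging with equal weights can need a time exponential in the number of sensors.

(3) For deterministic regressors and digraphs and independent Gaussian noises, we give a necessary and sufficient condition for consistency at all sensors (Theorem 4). One algorithm with messages of $7d+4$ numbers succeeds whenever any protocol does, including protocols with unlimited messages and full knowledge of the network.

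| Algorithm | Excitation condition | Topology condition | Message size |
|---|---|---|---|
| Xie et al. (2021) | Lai–Wei type | Fixed, undirected, connected | $O(d^2)$ |
| Gan and Liu (2022) | Slowly growing condition number | Fixed, undirected, connected | $O(d)$ |
| Yan and Ishii (2023) | Persistently exciting local determinants | Balanced, uniformly jointly connected | $d$ |
| Gan et al. (2026) | Lai–Wei type | Balanced, uniformly jointly connected | $O(d^2)$ |
| Algorithm 1 | Network is informative | Recurring edges strongly connected | $d+1$ |
| Algorithm 2 | Each source component is informative | None | $7d+4$ |

*Table 1. Conditions for convergence to the true parameter.*

Several ingredients have precedents. Averaging followed by projection is due to Nedić, Ozdaglar and Parrilo (2010), and Farina, Garulli and Giannitrapani (2019) used it for estimation under bounded noises. The cutting-plane consensus of Bürger, Notarstefano and Allgöwer (2014) solves fixed convex programs under the topology condition of Theorem 1. It also propagates a monotone value, with messages of up to $d(d+1)$ numbers. Our combination rule is the optimal averaging of quadratics from centralized optimization (Bubeck, Lee and Singh, 2015; Drusvyatskiy, Fazel and Roy, 2018). Sums of squared steps serve as infeasibility tests in Kiwiel (1996). The localization in Lemma 5 adapts an argument for products of projections (Aharoni and Censor, 1989).

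Section 2 states the problem, and Section 3 presents the basic algorithm. Section 4 analyzes it and extends it to arbitrary digraphs. Section 5 gives examples, and Section 6 concludes.

*Notations*: A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_W^2=v'Wv$. The $r$-th entry of $v$ is $v^r$. The order on symmetric matrices is written $\preceq$, and $\Pi_K$ is the Euclidean projection onto a nonempty closed convex set $K$.

## 2. Problem Formulation

### 2.1 Preliminaries on graph theory

The sensors $\mathcal V=\{1,\dots,n\}$ communicate over digraphs $\mathcal G(k)=(\mathcal V,\mathcal E(k))$, $k\ge0$. An edge $(j,i)\in\mathcal E(k)$ means that $i$ receives the broadcast of $j$ at time $k$, without error or delay. We write
$$\mathcal N_i(k)=\{i\}\cup\{j:(j,i)\in\mathcal E(k)\}.$$

**Definition 1 (Limit graph).** The limit graph $\mathcal G_\infty$ consists of the edges that belong to $\mathcal E(k)$ for infinitely many $k$. A *source component* is a strongly connected component of $\mathcal G_\infty$ that no edge of $\mathcal G_\infty$ enters from outside.

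After a finite time, only edges of $\mathcal G_\infty$ occur. Every sensor can be reached in $\mathcal G_\infty$ from some source component.

We say that the *dynamic diameter is at most* $D\ge1$ if, for all $i,j,k$, there are sensors $j=i_0,i_1,\dots,i_D=i$ with $i_t\in\mathcal N_{i_{t+1}}(k+t)$ for $0\le t<D$. The network is *uniformly jointly connected* if, for some $h$, the union of any $h$ consecutive digraphs is strongly connected. One can then take $D=nh$.

### 2.2 Distributed parameter estimation problem

At time $k$, sensor $i$ observes $\phi_i(k)\in\mathbb R^d$ and
$$y_i(k)=\theta'\phi_i(k)+w_i(k),\tag{1}$$
where $\theta\in\mathbb R^d$ is unknown. We treat two cases.

**Case O (open loop).** The regressors are deterministic. The noises are independent over $i$ and $k$, and $w_i(k)$ is Gaussian with mean zero and variance $R_i>0$.

**Case F (feedback).** There is a filtration $\{\mathcal F_k\}$ such that $\phi_i(k)$ is $\mathcal F_k$-measurable and $w_i(k)$ is $\mathcal F_{k+1}$-measurable. For some $\sigma$ and all real $\gamma$,
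$$\mathbb E[e^{\gamma w_i(k)}\mid\mathcal F_k]\le e^{\gamma^2\sigma^2/2}.$$

The first model is an instance of the second. We keep it separate because a different tuning gives an exact condition for it.

All sensors run the same program. They know $d$ and the case, but not $n$, the digraphs, the noise levels, or a bound on $\theta$. Except in Theorem 4, the digraphs may depend on the data in any way.

## 3. Estimation Algorithm Design

This section first turns the local data into convex sets and then describes how the sensors reconcile these sets.

### 3.1 Local confidence sets

Sensor $i$ computes
$$P_i(k)=I+\sum_{t<k}\phi_i(t)\phi_i'(t),\qquad \xi_i(k)=P_i(k)^{-1}\sum_{t<k}\phi_i(t)y_i(t),$$
and $\beta_i(k)=1+\log\det P_i(k)$. The two cases differ only in the weight
$$W_i(k)=\begin{cases}P_i(k)^{1/2}&\text{in Case O},\\ P_i(k)/\beta_i(k)&\text{in Case F}.\end{cases}\tag{2}$$

Time $0$ is a *checkpoint* of sensor $i$. A later time is a checkpoint if $\det P_i$ has at least doubled since the previous one. For a *level* $\ell>0$, define
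$$C_i(k,\ell)=\big\{p:\ \|p-\xi_i(s)\|^2_{W_i(s)}\le\ell\ \text{ for all checkpoints }s\le k\big\}.\tag{3}$$
This set is compact and convex, and may be empty. It shrinks with $k$ and grows with $\ell$. Its constraint at $s=0$ reads $\|p\|^2\le\ell$.

The noises enter the analysis only through the random variable
$$L=\max\Big\{1,\ \sup_{i,k}\|\theta-\xi_i(k)\|^2_{W_i(k)}\Big\}.\tag{4}$$
Note that $\|\theta\|^2\le L$, and that $\theta\in C_i(k,\ell)$ whenever $\ell\ge L$. The next lemma is proved in Appendix A.

**Lemma 1.** *In both cases, $\mathbb E[L]<\infty$. In Case F, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$L\le 1+2\|\theta\|^2+2\sigma^2\big(1+2\log(n/\delta)\big).$$

From now on we work on the almost sure event $L<\infty$.

### 3.2 The proposed algorithm

The basic operation takes a finite nonempty family of pairs $(x_j,u_j)\in\mathbb R^d\times[0,\infty)$ and a nonempty closed convex set $K$. It returns a pair $(x^+,u^+)$ in two steps.

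*(Combination)* Choose weights $a_j\ge0$ with $\sum_ja_j=1$ that maximize $\bar u$ in
$$\bar x=\sum_ja_jx_j,\qquad \bar u=\sum_ja_j\big(u_j+\|x_j-\bar x\|^2\big).\tag{5}$$

*(Adaptation)* Set
$$x^+=\Pi_K(\bar x),\qquad u^+=\bar u+\|x^+-\bar x\|^2.\tag{6}$$

Here $x$ is an estimate and $u$ is its credit. Step (5) is a concave quadratic program. For two pairs with $x_1\ne x_2$, the weight $a_2$ is $\frac12+\frac{u_2-u_1}{2\|x_2-x_1\|^2}$, truncated to $[0,1]$.

> **Algorithm 1** (Diffusion with credits)
>
> Set $x_i(0)=0$ and $u_i(0)=u_0$, where $u_0\ge0$ is any constant. At time $k$, sensor $i$ broadcasts $(x_i(k),u_i(k))$ and does the following.
>
> 1. Apply (5) to the pairs of all $j\in\mathcal N_i(k)$, obtaining $(\bar x_i(k),\bar u_i(k))$.
> 2. Let $\ell_i(k+1)$ be the least positive integer $\ell\ge\bar u_i(k)$ for which $C_i(k+1,\ell)\neq\emptyset$.
> 3. Apply (6) with $K_i(k+1)=C_i(k+1,\ell_i(k+1))$, obtaining $(x_i(k+1),u_i(k+1))$.

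**Remark 1.** The credit also tunes the level. Incompatible local sets keep generating credit, which enlarges them. This is why no noise variance is needed. A sensor stores at most $1+\log_2\det P_i(k)$ ellipsoids, which is $O(d\log k)$ for polynomially bounded regressors and does not depend on $n$.

## 4. Performance Analysis

We first state the conditions on excitation and topology. We then prove convergence of Algorithm 1, bound its rate, and finally remove the topology condition.

### 4.1 Cooperative information condition

**Definition 2 (Informative set).** A set $\mathcal S\subseteq\mathcal V$ is informative if, for every $v\ne0$,
$$\sup_{j\in\mathcal S,\,k}v'P_j(k)v=\infty\ \ \text{(Case O)},\qquad \sup_{j\in\mathcal S,\,k}\frac{v'P_j(k)v}{\beta_j(k)}=\infty\ \ \text{(Case F)}.$$

Put $P_{\mathcal S}=\sum_{j\in\mathcal S}P_j$. In Case O, the definition is equivalent to
$$\lambda_{\min}(P_{\mathcal S}(k))\to\infty.\tag{7}$$
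One implication is clear. For the other, suppose that this nondecreasing eigenvalue is bounded by $c$. The compact sets $\{v:\|v\|=1,\ v'P_{\mathcal S}(k)v\le c\}$ are then nonempty and nested, so they have a common point.

In Case F, we have $\beta_j\le d(1+\log\lambda_{\max}(P_{\mathcal S}))$. Hence $\mathcal S$ is informative under the Lai–Wei condition $\lambda_{\min}(P_{\mathcal S})/(1+\log\lambda_{\max}(P_{\mathcal S}))\to\infty$, even if it holds only along a subsequence.

**Lemma 2.** *(a) If $p\in C_j(k,\ell)$ and $s\le k$, then $\|p-\theta\|^2_{W_j(s)}\le4(\ell+L)$.*

*(b) Let $\mathcal S$ be informative. If, for some $\ell$, we have $p\in C_j(k,\ell)$ for all $j\in\mathcal S$ and all large $k$, then $p=\theta$.*

**Proof.** (a) Let $t$ be the last checkpoint with $t\le s$. The matrix $P_j(t)^{-1/2}P_j(s)P_j(t)^{-1/2}$ has all eigenvalues at least $1$ and determinant less than $2$. Hence $P_j(s)\preceq2P_j(t)$. The matrix square root is monotone and $\beta_j$ is nondecreasing, so $W_j(s)\preceq2W_j(t)$ in both cases. By (3) and (4), $\|p-\theta\|^2_{W_j(t)}\le2\ell+2L$, and (a) follows.

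(b) Put $v=p-\theta$. By (a), $v'W_j(k)v$ is bounded in $k$ for each $j\in\mathcal S$. In Case F, this gives $v=0$ by definition.

In Case O, fix $j\in\mathcal S$ and let $Q$ be the limit of the nonincreasing sequence $P_j(k)^{-1}$. For $z\in\ker Q$,
$$(z'v)^2\le\big(z'P_j(k)^{-1/2}z\big)\big(v'P_j(k)^{1/2}v\big)\to0.$$
Thus $v$ is orthogonal to $\ker Q$, and $v=Q^{1/2}g$ for some $g$. Since $Q\preceq P_j(k)^{-1}$, the matrix $P_j(k)^{1/2}Q^{1/2}$ has norm at most $1$. Therefore $v'P_j(k)v\le\|g\|^2$ for all $k$. Such a bound holds for each $j\in\mathcal S$, so $v=0$. $\square$

### 4.2 Assumptions

**Assumption 1.** Almost surely,

1. the limit graph $\mathcal G_\infty$ is strongly connected;
2. the set $\mathcal V$ is informative.

The assumptions of Yan and Ishii (2023) imply both parts. Their digraphs have a finite dynamic diameter. Their regressors are bounded, and their Proposition 1 shows that $\lambda_{\min}(P_{\mathcal V}(k))$ then grows linearly.

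### 4.3 Derivation of the error inequalities

The following lemma says that disagreement produces credit, and that credit is paid for by a decrease of the error.

**Lemma 3.** *In (5) and (6), every input pair $(x_j,u_j)$ satisfies*
$$u_j+\|x_j-\bar x\|^2\le\bar u\le u^+,\tag{8}$$
$$\|x^+-x_j\|^2\le2(u^+-u_j).\tag{9}$$
*Moreover, for every $p\in K$,*
$$u^++\|x^+-p\|^2\le\max_j\big(u_j+\|x_j-p\|^2\big),\tag{10}$$
$$\|x^+-p\|\le\max_j\|x_j-p\|.\tag{11}$$

**Proof.** The objective in (5) equals $\sum_ja_j(u_j+\|x_j\|^2)-\|\sum_ja_jx_j\|^2$. Its derivative at a maximizer, in the direction of the $j$-th vertex of the simplex, is $u_j+\|x_j-\bar x\|^2-\bar u$. This derivative is nonpositive, which gives (8). Then (9) follows from
$$\|x^+-x_j\|^2\le2\|x^+-\bar x\|^2+2\|\bar x-x_j\|^2.$$

For $p\in K$, the projection satisfies $\|x^+-\bar x\|^2+\|x^+-p\|^2\le\|\bar x-p\|^2$. Together with convexity of the norm, this gives (11). It also gives
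$$u^++\|x^+-p\|^2\le\bar u+\|\bar x-p\|^2=\sum_ja_j\big(u_j+\|x_j-p\|^2\big),$$
where the equality is the decomposition of a second moment into squared mean and variance. This proves (10). $\square$

By (8), the credits $u_i(k)$ and $\bar u_i(k)$ in Algorithm 1 are nondecreasing in $k$. The sets (3) shrink with $k$, so the levels $\ell_i(k)$ are nondecreasing too. Put
$$\ell^*=\lceil\max\{L,u_0\}\rceil.$$

**Lemma 4.** *For every sequence of digraphs, Algorithm 1 satisfies*
$$u_i(k)+\|x_i(k)-\theta\|^2\le14\ell^*,\qquad \ell_i(k+1)\le14\ell^*\qquad\text{for all }i,k.$$

**Proof.** The first bound holds at $k=0$. Suppose it holds for all sensors at time $k$. If $\theta\in K_i(k+1)$, then (10) extends it to sensor $i$ at time $k+1$.

Otherwise $\ell_i(k+1)<L\le\ell^*$, and hence $\bar u_i(k)\le\ell^*$. Since the levels are nondecreasing, both $x_i(k)$ and $x_i(k+1)$ have norm at most $\sqrt{\ell^*}$. By (8), $\|\bar x_i(k)-x_i(k)\|\le\sqrt{\ell^*}$. Therefore $\|x_i(k+1)-\bar x_i(k)\|\le3\sqrt{\ell^*}$, and $u_i(k+1)\le10\ell^*$. Also $\|x_i(k+1)-\theta\|^2\le4\ell^*$. This completes the induction.

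The integer $14\ell^*$ is at least $\bar u_i(k)$ and at least $L$. It is therefore admissible in step 2, which proves the second bound. $\square$

### 4.4 Convergence analysis

Bounded credits force communicating sensors to be close. This alone does not give agreement, because a sensor might drift far in many small steps during a long gap between two messages. The next lemma excludes such drift.

**Lemma 5.** *Let $\mathcal S$ be a source component. Suppose that, for all large $k$, each $i\in\mathcal S$ applies (5) to the pairs of all $j\in\mathcal N_i(k)$, and applies (6) with nonempty compact convex sets $K_i(k+1)\subseteq K_i(k)$. If the credits in $\mathcal S$ are bounded, then the $x_i(k)$, $i\in\mathcal S$, converge to a common point. This point lies in $K_i(k)$ for all $i\in\mathcal S$ and all large $k$.*

**Proof.** We consider only times so large that the hypotheses hold, $x_i(k)\in K_i(k)$, and no edge enters $\mathcal S$. All sensor indices range over $\mathcal S$.

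By (8), each $u_i(k)$ increases to a finite limit, and these limits do not decrease along edges of $\mathcal G_\infty$. Since $\mathcal S$ is strongly connected, they have a common value $u^\infty$. Thus
$$\varepsilon(k)=u^\infty-\min_iu_i(k)$$
decreases to zero. Applying (8) to both $i$ and $j$ gives
$$\|x_i(k)-x_j(k)\|\le2\sqrt{\varepsilon(k)}\qquad\text{for }j\in\mathcal N_i(k).\tag{12}$$

By compactness, there is a sequence of times along which $x_i(k)\to p_i$ for all $i$ simultaneously. The sets are closed and nested, so $p_i\in K_i(k)$ for all $k$ under consideration. Fix any $\eta>0$ so small that distinct points among the $p_i$ are more than $5\sqrt\eta$ apart. Choose a time $k_1$ in this sequence such that $\varepsilon(k_1)\le\eta$ and such that, for $k=k_1$,
$$u_i(k)+\|x_i(k)-p_i\|^2\le u^\infty+\eta\qquad\text{for all }i.\tag{13}$$

We claim that (13) holds for all $k\ge k_1$. Suppose that it holds at time $k$. Then
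$$\|x_i(k)-p_i\|^2\le\varepsilon(k)+\eta\le2\eta\qquad\text{for all }i.\tag{14}$$
For $j\in\mathcal N_i(k)$, (12) and (14) yield
$$\|p_i-p_j\|\le2\sqrt{2\eta}+2\sqrt\eta<5\sqrt\eta,$$
so $p_j=p_i$. Now (10), applied with $p=p_i\in K_i(k+1)$, gives (13) at time $k+1$. The claim follows.

We have shown that $p_j=p_i$ whenever the edge $(j,i)$ occurs after $k_1$. Every edge of $\mathcal G_\infty$ does so, and hence all $p_i$ coincide. Finally, (14) holds for all $k\ge k_1$ and $\eta$ can be arbitrarily small, so $x_i(k)\to p_i$. $\square$

**Theorem 1.** *Consider Algorithm 1 in Case O or Case F. Under Assumption 1, $x_i(k)\to\theta$ almost surely and in mean square for every sensor $i$. Moreover, almost surely, $\theta\in K_i(k)$ for all $i$ and all large $k$.*

**Proof.** The levels are nondecreasing integers, and they are bounded by Lemma 4. They are therefore eventually constant, and from then on the sets $K_i(k)$ are nested. The credits are also bounded by Lemma 4.

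Lemma 5, with $\mathcal S=\mathcal V$, gives a common limit $p$ such that $p\in K_i(k)\subseteq C_i(k,14\ell^*)$ for all $i$ and all large $k$. By Lemma 2(b), $p=\theta$. The squared errors are bounded by $14\ell^*$, which is integrable by Lemma 1. Dominated convergence gives convergence in mean square. $\square$

**Remark 2.** Lemmas 3 and 5 do not involve the regression model, and Lemmas 1 and 2 do not involve the network. In this sense the combination and adaptation steps are analyzed independently, as Yan and Ishii (2023) proposed.

### 4.5 Convergence rate

Define $V(k)=\max_i\|x_i(k)-\theta\|^2$ and
$$\lambda(s)=\lambda_{\min}(P_{\mathcal V}(s)),\qquad B(s)=\sum_j\beta_j(s),\qquad \kappa(s)=\frac{\sum_j\lambda_{\max}(P_j(s))}{\lambda(s)}\ge1.$$
Let $k_0$ be the first time such that $\theta\in K_i(k)$ for all $i$ and all $k>k_0$. Under Assumption 1, it is almost surely finite by Theorem 1. It equals $0$ on the event $L\le u_0$, whose probability is controlled by Lemma 1.

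**Theorem 2.** *Consider Algorithm 1 in Case F, with dynamic diameter at most $D$. For $k_0\le s\le t$ and $k\ge t+2D$,*
$$V(k)\le\frac{120\,\ell^*B(s)}{\lambda(s)}+\frac{24D^2\kappa(s)}{k-t}\,V(t).\tag{15}$$
*Consequently, with $T(s)=\lceil48D^2\kappa(s)\rceil$, for all $k\ge s\ge k_0$,*
$$V(k)\le\frac{240\,\ell^*B(s)}{\lambda(s)}+2^{-\lfloor(k-s)/T(s)\rfloor}\,V(s).\tag{16}$$

**Proof.** We find a period in which little credit is earned, and show that the estimates at its end nearly satisfy the constraints of all sensors.

By (11), $V$ is nonincreasing from time $k_0$ on. Put $N=\lfloor(k-t)/D\rfloor-1$. Since $k-t\ge2D$, we have $N\ge(k-t)/(3D)$. Let $t_q=t+qD$ and $U_q=\max_iu_i(t_q)$.

Repeated use of (10) with $p=\theta$ gives $U_{N+1}\le U_0+V(t)$. Hence
$$\sum_{q=1}^N(U_{q+1}-U_{q-1})\le2(U_{N+1}-U_0)\le2V(t).$$
Fix $q\in\{1,\dots,N\}$ with $U_{q+1}-U_{q-1}\le2V(t)/N$.

By (8) and the definition of $D$, every sensor $j$ has $u_j(t_q)\ge U_{q-1}$. For any $i$ and $j$, take a path of $D$ hops from $j$ at time $t_q$ to $i$ at time $t_{q+1}$. Apply (9) to each hop and use the Cauchy–Schwarz inequality. The credits telescope, and we obtain
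$$\|x_i(t_{q+1})-x_j(t_q)\|^2\le2D\big(u_i(t_{q+1})-u_j(t_q)\big)\le\frac{4DV(t)}N.$$

By Lemma 4, $x_j(t_q)\in C_j(t_q,14\ell^*)$. Lemma 2(a) then gives $\|x_j(t_q)-\theta\|^2_{P_j(s)}\le60\ell^*\beta_j(s)$. Therefore, for every $i$,
$$\begin{aligned}\lambda(s)\|x_i(t_{q+1})-\theta\|^2&\le\sum_j\|x_i(t_{q+1})-\theta\|^2_{P_j(s)}\\&\le120\,\ell^*B(s)+\frac{8DV(t)}N\sum_j\lambda_{\max}(P_j(s)).\end{aligned}$$
Since $t_{q+1}\le k$, we have $V(k)\le V(t_{q+1})$, and (15) follows.

For $k-t=T(s)$, the coefficient of $V(t)$ in (15) is at most $1/2$. Iterating from $t=s$ and using the monotonicity of $V$ gives (16). $\square$

**Corollary 1.** *In the setting of Theorem 2, suppose that, almost surely, $\mathcal V$ is informative and $\sum_i\sum_{t<k}\|\phi_i(t)\|^2=O(k)$. Then, almost surely,*
$$V(k)=O\left(\frac{\log k}{\lambda\big(k-\lceil k/\log k\rceil\big)}\right).\tag{17}$$

**Proof.** Take $s=t=k-\lceil k/\log k\rceil$ in (15). Then $B(s)=O(\log k)$ and $\kappa(s)=O(k)/\lambda(s)$, while $V(t)$ is bounded. $\square$

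For such regressors, (17) is the Lai–Wei bound $O(\log k/\lambda)$ for a fusion center that lacks only a vanishing fraction of the data. Under the assumptions of Yan and Ishii (2023), it gives $V(k)=O(\log k/k)$ almost surely. The agreement with the fusion center is in order only, since $B(s)$ has one term for each sensor.

### 4.6 Extension to arbitrary digraphs

If $\mathcal G_\infty$ is not strongly connected, a downstream sensor with a large credit may ignore accurate estimates from upstream. To avoid this, we let the sensors produce boxes whose accuracy can be read from the message. Lemmas 3 and 5 provide a test for this purpose. If the local sets are restricted to a half-space that contains $\theta$, the credit stays small at high enough levels. If the half-space excludes $\theta$, an informative source component eventually detects this. Of two disjoint half-spaces tested together, one must therefore be rejected.

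A *label* is a triple $(m,X,Z)$, consisting of a stage $m\ge1$, a working box $X$, and the last finished box $Z$. Let $X_m=[-\sqrt m,\sqrt m]^d$. The initial label is $(1,X_1,\mathbb R^d)$.

Given a label, let $r$ be the first coordinate in which the side $[a,b]$ of $X$ is longer than $1/m$. Define the disjoint half-spaces
$$H^-=\Big\{p:p^r\le a+\tfrac{b-a}3\Big\},\qquad H^+=\Big\{p:p^r\ge b-\tfrac{b-a}3\Big\}.$$
*Rejecting* $H^\pm$ produces the box $\tilde X$, the closure of $X\setminus H^\pm$. The *successor* label is $(m,\tilde X,Z)$ if some side of $\tilde X$ is longer than $1/m$. Otherwise it is $(m+1,X_{m+1},\tilde X)$.

Labels are totally ordered as follows. A higher stage is greater. Within a stage, a smaller volume of $X$ is greater. Remaining ties are broken lexicographically by the endpoints of $X$ and $Z$. A successor is always greater than its predecessor, and only finitely many labels of each stage can be reached from the initial one.

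> **Algorithm 2** (Estimation in arbitrary digraphs)
>
> Each sensor runs Algorithm 1. It also holds and broadcasts a label and two pairs $(x^-,u^-)$ and $(x^+,u^+)$, both initially $(0,0)$. At time $k$, sensor $i$ does the following.
>
> 1. Adopt the greatest label $(m,X,Z)$ held in $\mathcal N_i(k)$. Retain only the pairs of the sensors in $\mathcal N_i(k)$ that broadcast this label.
> 2. For each sign, let $K=C_i(k+1,m)\cap H^\pm$. If $K$ is empty, reject $H^\pm$. Otherwise apply (5) and (6) to the retained pairs of that sign, and reject $H^\pm$ if the new credit exceeds $m$.
> 3. If a half-space is rejected, move to the corresponding successor label and reset both pairs to $(0,0)$. If both are rejected, use $H^-$.
> 4. Output $\hat\theta_i(k+1)=\Pi_Z(x_i(k+1))$, where $Z$ is taken from the current label and $x_i$ from Algorithm 1.

In this subsection the superscripts $\pm$ name the two tests. A message consists of one integer, two boxes and three pairs, that is, $7d+4$ numbers.

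**Theorem 3.** *Consider Algorithm 2 in Case O or Case F, with any sequence of digraphs. Suppose that, almost surely, every source component is informative. Then $\hat\theta_i(k)\to\theta$ almost surely and in mean square for every sensor $i$. Moreover, almost surely, $\|\hat\theta_i(k)-\theta\|\le\|x_i(k)-\theta\|$ for all large $k$.*

**Proof.** We show that labels of high stage are correct, and then that all stages tend to infinity.

*Step 1: correctness.* We claim that the state of every sensor at every time has the following properties.

- (i) If $m\ge L$, then $\theta\in X$.
- (ii) If $m\ge L$ and $\theta\in H^\pm$, then $u^\pm+\|x^\pm-\theta\|^2\le\|\theta\|^2$.
- (iii) If $m\ge L+1$, then $\theta\in Z$.

For $m\ge L$ we have $\|\theta\|^2\le m$, so $\theta\in X_m$. The pair $(0,0)$ satisfies the inequality in (ii). Thus the claim holds initially, and (i) and (ii) hold whenever a new stage is started.

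Suppose that the claim holds at time $k$, and that sensor $i$ adopts a label with $m\ge L$. If $\theta\in H^\pm$, then $\theta$ belongs to the set $K$ in step 2. By (10), the new pair satisfies (ii). Its credit is at most $\|\theta\|^2\le m$, so $H^\pm$ is not rejected.

Hence a rejected half-space does not contain $\theta$, and $\theta\in\tilde X$. This preserves (i) and (iii). If the adopted label has $m<L$, its successor has stage below $L+1$, so (iii) imposes nothing. The claim follows by induction.

*Step 2: progress.* Labels never decrease in time. If $j\in\mathcal N_i(k)$, the label of $i$ at time $k+1$ is at least that of $j$ at time $k$.

Suppose that the stage of some sensor in a source component $\mathcal S$ stays bounded. By strong connectivity, all stages in $\mathcal S$ stay bounded. There are finitely many labels per stage, so the labels in $\mathcal S$ are eventually constant. By strong connectivity again, they equal a single label, of some stage $m$.

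From some time on, no edge enters $\mathcal S$, no pair is discarded in $\mathcal S$, and no rejection occurs there. For each sign, the sets $C_i(k,m)\cap H^\pm$ are then nonempty, compact, convex and nested, and the credits are at most $m$. Lemma 5 gives points $p^\pm\in H^\pm$ that belong to $C_i(k,m)$ for all $i\in\mathcal S$ and all large $k$. By Lemma 2(b), $p^-=\theta=p^+$. This is impossible because $H^-$ and $H^+$ are disjoint.

Thus the stages tend to infinity in every source component. Every sensor is reachable in $\mathcal G_\infty$ from such a component, so its stage tends to infinity as well.

*Step 3: convergence.* Once $m\ge L+1$, the box $Z$ contains $\theta$ and has sides at most $1/(m-1)$. Hence
$$\|\hat\theta_i(k)-\theta\|\le\min\Big\{\frac{\sqrt d}{m-1},\ \|x_i(k)-\theta\|\Big\}.$$
This proves both almost sure statements.

At any time, if $\theta\in Z$, the squared error is at most $14\ell^*$ by Lemma 4. Otherwise $2\le m<L+1$ and $Z\subseteq X_{m-1}$, so the squared error is at most $4dL$. Lemma 1 and dominated convergence give convergence in mean square. $\square$

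In particular, Algorithm 2 also satisfies (17) under the hypotheses of Corollary 1.

We now compare Algorithm 2 with all possible protocols. In a *protocol*, the messages and estimates of a sensor are measurable functions of its own measurements so far, the messages it has received, and random seeds independent of the noises. Messages may be arbitrarily long. The functions may depend on the sensor, the whole digraph sequence, all regressors and all variances, but not on $\theta$.

**Theorem 4.** *In Case O, with any deterministic sequence of digraphs, the following statements are equivalent.*

*(a) There is a protocol under which, for every $\theta\in\mathbb R^d$, the estimates of all sensors converge to $\theta$ in probability.*

*(b) Every source component $\mathcal S$ of $\mathcal G_\infty$ satisfies*
$$\lambda_{\min}\Big(\sum_{j\in\mathcal S}\sum_{t<k}\phi_j(t)\phi_j'(t)\Big)\to\infty.$$

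*(c) Under Algorithm 2, for every $\theta\in\mathbb R^d$, the estimates of all sensors converge to $\theta$ almost surely and in mean square.*

**Proof.** By (7) and Theorem 3, (b) implies (c). Clearly (c) implies (a).

Suppose that (b) fails for $\mathcal S$. By (7), there is a unit vector $v$ with $\sum_{j\in\mathcal S}\sum_t(v'\phi_j(t))^2<\infty$. Choose a time $k_1$ after which no edge enters $\mathcal S$, and let $\mathcal I$ be the set of pairs $(j,t)$ with $j\in\mathcal S$ or $t\le k_1$. Then
$$J=\sum_{(j,t)\in\mathcal I}\frac{(v'\phi_j(t))^2}{2R_j}<\infty.$$

Under any protocol, the estimate of a sensor $i\in\mathcal S$ at time $k$ is a function of the seeds and of finitely many $y_j(t)$ with $(j,t)\in\mathcal I$. The Kullback–Leibler divergence between its laws under $\theta$ and under $\theta+\epsilon v$ is therefore at most $\epsilon^2J$. Choose $\epsilon>0$ with $\epsilon^2J\le1/2$. By Pinsker's inequality, the total variation distance between these laws is at most $1/2$ for every $k$.

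Consider the event that the estimate is within $\epsilon/2$ of $\theta$. Under (a), its probability would tend to $1$ under $\theta$ and to $0$ under $\theta+\epsilon v$. This contradicts the bound on the total variation, so (a) fails. $\square$

## 5. Examples

The following analytical examples compare the proposed algorithm with averaging of estimates alone.

### 5.1 Failure of averaging without credits

Consider any algorithm in which a sensor with zero regressors moves to a convex combination of its own and its received estimates. The weights may depend on time and on all estimates that the sensor has seen. Call the algorithm *responsive* if, after any finite history, such a sensor converges to $c$ when it receives the single value $c$ at every later time. Weights bounded away from zero are responsive, and so are vanishing weights with a divergent sum.

The next statement follows the pattern of known counterexamples for consensus (Moreau, 2005).

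**Proposition 1.** *Let $n=3$, $d=1$, $\theta=1$, $\phi_1\equiv1$, $\phi_2\equiv\phi_3\equiv0$ and $x_3(0)=0$. For every responsive algorithm, there is a deterministic digraph sequence satisfying Assumption 1 on which $x_3(k)$ does not converge to $\theta$ in probability.*

**Proof.** Round $m=1,2,\dots$ has three parts. First, the edge $(1,2)$ occurs once. Next, the edge $(3,2)$ occurs $T_m$ times. Last, the edges $(2,1)$ and $(2,3)$ occur once. The limit graph is strongly connected.

During the second part, $x_3$ is constant. By responsiveness, we can choose $T_m$ so that, at the end of this part, $|x_2-x_3|\le2^{-m-1}$ with probability at least $1-2^{-m-1}$. On this event, $x_3$ moves by at most $2^{-m-1}$ in round $m$. With probability at least $1/2$, all these events occur, and then $|x_3(k)|\le1/2$ for all $k$. $\square$

Algorithm 1 converges on each of these sequences by Theorem 1.

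### 5.2 Comparison of transients

Let $n\ge3$, $d=1$, $\theta=1$ and $\phi_1\equiv1$, and let all other regressors be zero. The digraph is fixed. Each sensor $j\ge2$ hears $j-1$, and each sensor $j<n$ hears $n$.

Suppose that sensor 1 even holds the exact value $1$, while the others start at $0$ and average with equal weights. Induction on $k$ gives
$$x_j(k)\le k2^{1-n}+2^{1-j}\quad(j<n),\qquad x_n(k)\le k2^{1-n}.$$
Thus sensor $n$ has error at least $1/2$ up to time $2^{n-2}$.

For Algorithm 1 in Case F, we have $D=n-1$, $\kappa(s)=1$, $\lambda(s)=n+s$ and $B(s)=n+\log(1+s)$. Take $s=t=\lfloor k/2\rfloor$ in (15) and use Lemma 4. On the event $L\le u_0$, for all $k\ge4n$,
$$V(k)\le c\,u_0\,\frac{n^2+\log k}{k},$$
where $c$ is an absolute constant.

### 5.3 Complementary sensors with vanishing excitation

Let $\phi_1(k)=[1\ \ 0]'/\sqrt{k+1}$ and $\phi_2(k)=[1\ \ 1]'/\sqrt{k+1}$. Neither sensor can identify $\theta$ alone. All local DREM determinants are zero, so the algorithms of Yan and Ishii (2023) never adapt.

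For each $v\ne0$, however, one of the $v'P_j(k)v$ grows like $\log k$, while $\beta_j(k)$ grows like $\log\log k$. The pair is informative in both cases. Algorithm 1 therefore converges as soon as each sensor hears the other infinitely often.

## 6. Conclusion

This paper has shown that one scalar, recording the error removed by combination and adaptation, frees diffusion estimation from weight balance and from bounded intercommunication intervals. For deterministic regressors and digraphs and independent Gaussian noises, it leads to an anonymous algorithm with messages of size $O(d)$ that is consistent at all sensors whenever any protocol is.

Under feedback, our excitation condition is only proved sufficient. The rate requires a finite dynamic diameter, and we do not claim the centralized constant. Each step solves small convex programs, and messages are assumed exact. Quantized or delayed messages are not treated.

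## Appendix A. Proof of Lemma 1

Fix a sensor and omit its index. With $S(k)=\sum_{t<k}\phi(t)w(t)$, we have
$$\xi(k)-\theta=P(k)^{-1}(S(k)-\theta).$$

*Case F.* Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) applies under the hypotheses of Case F. It states that, with probability at least $1-\delta/n$,
$$\|S(k)\|^2_{P(k)^{-1}}\le\sigma^2\big(\log\det P(k)+2\log(n/\delta)\big)\qquad\text{for all }k.$$
Since $P(k)\succeq I$,
$$\|\xi(k)-\theta\|^2_{W(k)}\le\frac{2\|\theta\|^2+2\|S(k)\|^2_{P(k)^{-1}}}{\beta(k)}.$$
A union bound over the sensors gives the stated inequality. Hence $L$ has an exponential tail and is integrable.

*Case O.* Here $\|\xi(k)-\theta\|^2_{W(k)}\le2\|\theta\|^2+2\|S(k)\|^2_{P(k)^{-3/2}}$. It suffices to prove
$$\mathbb E\sup_k\|S(k)\|^2_{P(k)^{-3/2}}\le48dR.\tag{18}$$

We use the Bayesian martingale device of Sternby (1977). Put $M(k)=P(k)-I$ and fix $\tau\ge1$. Let $\zeta$ be Gaussian with mean zero and covariance $(R/\tau)I$, independent of the noises. The conditional mean of $\zeta$ given $\zeta'\phi(t)+w(t)$, $t<k$, is
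$$\mu(k)=(\tau I+M(k))^{-1}\big(M(k)\zeta+S(k)\big).$$
This is a martingale, so Doob's inequality gives
$$\mathbb E\sup_k\|\mu(k)\|^2\le4\,\mathbb E\|\zeta\|^2=4dR/\tau.$$
The conditional expectation of $\mu(k)$ given the whole noise sequence is $(\tau I+M(k))^{-1}S(k)$. By Jensen's inequality,
$$\mathbb E\sup_k\|(\tau I+M(k))^{-1}S(k)\|^2\le4dR/\tau.\tag{19}$$

For every $z\ge0$,
$$\int_1^\infty\frac{\tau^{-1/2}}{(\tau+z)^2}\,d\tau\ge\frac14\int_{1+z}^\infty\tau^{-5/2}\,d\tau=\frac16(1+z)^{-3/2}.$$
Applying this to the eigenvalues of $M(k)$ yields
$$\|S(k)\|^2_{P(k)^{-3/2}}\le6\int_1^\infty\tau^{-1/2}\,\|(\tau I+M(k))^{-1}S(k)\|^2\,d\tau.$$
Take the supremum over $k$ inside the integral, then take expectations and use (19). The result is at most $24dR\int_1^\infty\tau^{-3/2}d\tau=48dR$, which is (18). $\square$
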